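# A short proof that PCA-transformed data have classification complexity close to one

Claude

*Autonomous unpublished manuscript*

**Abstract**

The size of a coreset for logistic regression is governed by a classification complexity measure $\mu$. The main theoretical result of Li, Do, Ko and Canzar states that $|\mu-1|=O(\rho+\sqrt{k\ln(n)/n})$ when $n$ independent observations with label noise parameter $\rho$ are reduced to $k$ principal components. Their argument combines Hoeffding's inequality, an $\epsilon$-net, a perturbation estimate and an analysis of leverage scores. Here we give a short, self-contained proof that needs none of these. One variance computation controls the labels in all directions at once, and a translation of Gaussian measure shows that principal component scores are spread over many rows. The proof also removes the logarithm, giving the optimal rate $O(\rho+\sqrt{k/n})$.

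## 1 Introduction

A coreset is a small weighted subset of the data on which the logistic loss is approximately preserved. Munteanu et al. [2] showed that small coresets need not exist, and introduced a measure $\mu$ under which they do. Mai et al. [3] reduced the size to $\tilde O(k\mu^2/\epsilon^2)$ in dimension $k$, and Dexter et al. [4] showed how to compute $\mu$ by linear programming. Motivated by single-cell atlases, Li et al. [1, Theorem 2] bounded $\mu$ for the rank $k$ PCA transform $H'$ of a matrix with independent rows: with probability at least $0.99$,

$$|\mu(H')-1|\le O\Big(\rho+\sqrt{k\ln(n)/n}\Big). \tag{1}$$

They identify (1) as their main theoretical result, and we know of no other proof of it.

Their proof has three stages. The first treats one coefficient vector by Hoeffding's inequality, assuming that its score vector is "good". The second passes to all coefficient vectors through an $\epsilon$-net, a union bound and a perturbation estimate involving the condition number of $H'$. The third uses near-uniform leverage scores to justify the assumption made in the first.

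In this work we replace the first two stages by a single identity: the projection of the label noise onto a $k$-dimensional space has expected squared length at most $k$. We replace the third by a direct averaging argument, which accounts for the dependence of the principal components on the sample. The entire proof uses only Markov's inequality, Hölder's inequality and Fubini's theorem.

The individual devices have earlier sources. Expressing $\mu$ through a linear objective on an $\ell_1$ ball is the basis of the linear program in [4]. Projecting random signs onto a column space appears in Cohen and Peng's elementary treatment [5] of a theorem of Talagrand [6]; see also [7, Appendix B.2]. The Gaussian translation inequality is the one in the Pajor–Talagrand proof of the dual Sudakov inequality (see [8]). Its use in place of a net is a bare form of the PAC-Bayesian method of Catoni and co-authors, and is closest to Zhivotovskiy [9]. Comparisons of the $\ell_1$ and $\ell_2$ norms on random subspaces are classical [10]. Our contribution is to combine these ideas into a short proof of (1).

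The main text of [1] states (1) informally. Its supplement was not available to us, so our comparison rests on the outline and lemmas in the main text, and the explicit hypotheses below are our formalization. Section 3.2 shows that none of them can simply be omitted. Section 3.1 also derives (1) in a few lines from the leverage score property used in [1], with no distributional assumption on the rows.

## 2 Methods

We state the model and the theorem in Section 2.1 and give the complete proof in Section 2.2.

### 2.1 Complexity after PCA

**Problem Setting** Let $H\in\mathbb R^{n\times d}$ be a random matrix with rows $h_1,\dots,h_n$, and let $y\in\{\pm1\}^n$ be its labels. Put $H'=HV_k\in\mathbb R^{n\times k}$, where $V_k$ contains the top $k$ right singular vectors of $H$, with ties broken by a fixed rule. The only property of PCA that we use is that every vector in the column space $\operatorname{col}(H')$ can be written as

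$$v=H\beta\quad\text{with}\quad \|H\beta\|_2\ge\sigma_k(H)\,\|\beta\|_2. \tag{2}$$

Assume that $\Sigma=\frac1n\mathbb E[H^\top H]$ is finite and nonzero. Given $K\ge1$, set

$$c=\frac1{8K^3},\qquad M=\frac{45}{c^2}.$$

These constants are not optimized. The assumptions in [1] are conditionally independent noisy labels, independent rows, and a sufficiently large $\sigma_{\min}(H')=\sigma_k(H)$. We make them precise as follows.

- **(L)** Given $H$, the labels are independent and $|\mathbb E[y_i\mid H]|\le\rho$ for all $i$.
- **(R)** The rows are independent and sub-Gaussian: $\mathbb E\exp(\langle h_i,\theta\rangle^2/K^2)\le2$ for all $i$ and all $\theta$ with $\theta^\top\Sigma\theta=1$.
- **(S)** $\sigma_k(H)\ge M\sqrt{\operatorname{tr}\Sigma}$.

Since (1) improves as $\rho\to0$, we read $\rho$ as the bias of a label relative to a fair coin. The rows need not be centered, isotropic or identically distributed. The threshold in (S) is a constant multiple of the root mean square length of a single row. For i.i.d. rows with $\operatorname{rank}\Sigma\ge k$ it does not depend on $n$, whereas $\sigma_k(H)$ grows like $\sqrt n$.

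**Definition 1** (Complexity measure [2])**.** *Let $D_y$ be the diagonal matrix of labels, and let $(\cdot)^\pm$ denote positive and negative parts. Then*

$$\mu(H')=\sup_{0\ne v\in\operatorname{col}(H')}\frac{\|(D_yv)^+\|_1}{\|(D_yv)^-\|_1}.$$

The numerator and denominator have sum $\|v\|_1$ and difference $\langle y,v\rangle$. Hence

$$\mu(H')=\frac{1+r}{1-r},\qquad\text{where}\quad r=\max_{0\ne v\in\operatorname{col}(H')}\frac{\langle y,v\rangle}{\|v\|_1}\in[0,1]. \tag{3}$$

**Theorem 1** (Main)**.** *Assume (L) and (R), and suppose that $\eta:=\rho+M\sqrt{k/n}<1$. Outside an event of probability at most $0.01$, condition (S) implies*

$$0\le\mu(H')-1\le\frac{2\eta}{1-\eta}.$$

*If $n\ge M^2d$, the same conclusion holds without (S).*

For $\eta\le1/2$ this reads $|\mu(H')-1|\le4\rho+4M\sqrt{k/n}$, which is (1) without the logarithm. The need to keep $\eta$ away from one is also present in [1], whose bounds have the form $2r/(1-r)$. Some such restriction is unavoidable, since $\mu=\infty$ when $H'$ has rank $n$.

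**Proof Outline for Theorem 1** By (3), it suffices to show $r\le\eta$. Lemma 1 bounds the numerator $\langle y,v\rangle$ for all $v$ simultaneously. Lemma 2 bounds the denominator $\|v\|_1$ from below in one fixed direction, and Lemma 3 extends this to every direction that PCA can select.

### 2.2 Proof of the main theorem

**Lemma 1** (Labels)**.** *Assume (L), and let $H'$ be any $n\times k$ matrix determined by $H$. With probability at least $1-\delta$,*

$$\langle y,v\rangle\le\rho\|v\|_1+\sqrt{k/\delta}\,\|v\|_2\qquad\text{for all }v\in\operatorname{col}(H').$$

*Proof.* Condition on $H$. Let $P$ be the orthogonal projection onto $\operatorname{col}(H')$, and put $z=P(y-\mathbb Ey)$. Every $v=Pv$ satisfies

$$\langle y,v\rangle=\langle\mathbb Ey,v\rangle+\langle z,v\rangle\le\rho\|v\|_1+\langle z,v\rangle. \tag{4}$$

By independence, $\mathbb E\|z\|_2^2=\sum_iP_{ii}\operatorname{Var}(y_i)\le\operatorname{tr}P\le k$. Markov's inequality gives $\|z\|_2\le\sqrt{k/\delta}$ with probability at least $1-\delta$, and Cauchy–Schwarz completes the proof. ∎

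For the denominator we use the seminorm

$$N(\theta)=\max\Big\{\|H\theta\|_2,\ \sqrt{n\,\theta^\top\Sigma\theta}\Big\}.$$

Its second term is needed only for the last sentence of Theorem 1.

**Lemma 2** (One direction)**.** *Assume (R). For each fixed $\theta\in\mathbb R^d$,*

$$\Pr\big[\|H\theta\|_1<c\sqrt n\,N(\theta)\big]\le2e^{-4c^2n}.$$

*Proof.* If $\theta^\top\Sigma\theta=0$, then $N(\theta)=0$ almost surely. Otherwise scale so that $\theta^\top\Sigma\theta=1$, and put $X_i=|\langle h_i,\theta\rangle|$. Then $\sum_i\mathbb EX_i^2=n$. Also $\mathbb EX_i^4\le2K^4$, by (R) and $e^x\ge1+x^2/2$ for $x\ge0$. Hölder's inequality gives $n^3\le(\sum_i\mathbb EX_i)^2\sum_i\mathbb EX_i^4$, so

$$\sum_i\mathbb EX_i\ge bn,\qquad\text{where }b=\frac1{2K^2}=4Kc.$$

Independence, the bound $e^{-x}\le1-x+x^2/2$ for $x\ge0$, and (R) yield

$$\mathbb E\,e^{-b\|H\theta\|_1}\le e^{-b^2n+b^2n/2}=e^{-b^2n/2},\qquad \mathbb E\,e^{\|H\theta\|_2^2/K^2}\le2^n.$$

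By Markov's inequality,

$$\Pr\big[\|H\theta\|_1<bn/4\big]\le e^{-b^2n/4},\qquad\Pr\big[\|H\theta\|_2>K\sqrt n\big]\le(2/e)^n.$$

Both bounds are at most $e^{-4c^2n}$. Outside these two events, $\|H\theta\|_1\ge cKn\ge c\sqrt n\,N(\theta)$. ∎

**Lemma 3** (All directions of large variance)**.** *Assume (R). With probability at least $1-\frac1{400}-4e^{-2c^2n}$, every $\beta\in\mathbb R^d$ with $N(\beta)\ge M\sqrt{\operatorname{tr}\Sigma}\,\|\beta\|_2$ satisfies*

$$\|H\beta\|_1\ge\tfrac c2\sqrt n\,N(\beta).$$

*Proof.* Let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$, let $s=\sqrt{n\operatorname{tr}\Sigma}$, and define

$$A=\{g:N(g)\le40s\},\qquad B=\{\theta:\|H\theta\|_1<c\sqrt n\,N(\theta)\}.$$

By Fubini's theorem, $\mathbb E\int N^2\,d\gamma\le2s^2$, so $\mathbb E\gamma(\mathbb R^d\setminus A)\le1/800$. Likewise, Lemma 2 gives $\mathbb E\gamma(B)\le2e^{-4c^2n}$. By Markov's inequality, with the stated probability,

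$$\gamma(A)\ge\tfrac12\qquad\text{and}\qquad\gamma(B)<\tfrac12e^{-2c^2n}.$$

Fix such an $H$. Take any nonzero $\beta$ as in the statement and scale it to $\|\beta\|_2=2c\sqrt n$, so that $cN(\beta)\ge90s$. Since $A=-A$,

$$\gamma(\beta+A)=e^{-\|\beta\|_2^2/2}\int_A\cosh\langle\beta,g\rangle\,d\gamma(g)\ge\tfrac12e^{-2c^2n}>\gamma(B).$$

Thus some $g\in A$ has $\beta+g\notin B$. Using $\|Hg\|_1\le\sqrt n\,N(g)$, we obtain

$$\frac{\|H\beta\|_1}{\sqrt n}\ge cN(\beta+g)-N(g)\ge cN(\beta)-(1+c)N(g)\ge cN(\beta)-45s\ge\tfrac c2N(\beta).\qquad∎$$

*Proof of Theorem 1.* Since $\eta<1$, we have $n>M^2$ and therefore $4e^{-2c^2n}<1/400$. So the conclusions of Lemma 1 with $\delta=1/200$ and of Lemma 3 hold together with probability at least $0.99$. Under (S), property (2) and Lemma 3 give

$$\|v\|_1\ge\tfrac c2\sqrt n\,\|v\|_2\qquad\text{for all }v\in\operatorname{col}(H'). \tag{5}$$

Lemma 1 then gives $r\le\rho+\frac2c\sqrt{200k/n}\le\eta$, and (3) proves the claim.

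Now suppose instead that $n\ge M^2d$. Choose $T$ whose columns span the range of $\Sigma$ and satisfy $T^\top\Sigma T=I$. The rows of $H$ lie in that range almost surely, so $\operatorname{col}(HT)=\operatorname{col}(H)$. The matrix $HT$ satisfies (R) with second moment matrix $I$, of trace at most $d$. Its seminorm obeys $N(\beta)\ge\sqrt n\|\beta\|_2\ge M\sqrt d\,\|\beta\|_2$ for every $\beta$. Lemma 3 applied to $HT$ therefore gives (5) on all of $\operatorname{col}(H)$, and we conclude as before. ∎

## 3 Results

The proof of Theorem 1 is complete. This section examines other formulations of the hypotheses, their necessity, and the sharpness of the bound.

### 3.1 Other forms of the hypotheses

**Near-uniform leverage scores** The leverage scores of $H'$ are the diagonal entries $P_{ii}$. When they are known to be near-uniform, (1) follows from (4) alone, without any lower bound on $\|v\|_1$. This is the projection argument of [5], applied to the labels.

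**Proposition 1.** *Let $H$ be fixed and nonzero, assume (L), and suppose that $P_{ii}\le Ck/n$ for all $i$. With probability at least $0.99$,*

$$r\le\rho+\sqrt{2Ck\ln(200n)/n}.$$

*Proof.* By (4), $r\le\rho+\|z\|_\infty$. The coordinate $z_i=\sum_jP_{ij}(y_j-\mathbb Ey_j)$ is a sum of independent centered terms with ranges of length $2|P_{ij}|$, and $\sum_jP_{ij}^2=P_{ii}$. Hoeffding's inequality gives $\Pr[|z_i|>t]\le2e^{-nt^2/(2Ck)}$. Take $t=\sqrt{2Ck\ln(200n)/n}$ and sum over $i$. ∎

If $h_i'$ denotes the $i$-th row of $H'$, then $P_{ii}\le\|h_i'\|_2^2/\sigma_{\min}(H')^2$. Proposition 1 thus applies whenever $\|h'_i\|_2^2=O(k)$ for all $i$ and $\sigma_{\min}(H')^2=\Omega(n)$, however the rows were generated.

**Fixed loadings** Suppose that $H'=HV$ for a deterministic $V\in\mathbb R^{d\times k}$ with $V^\top\Sigma V\neq0$, such as the population principal components. Then $H'$ itself satisfies (R), and $\eta<1$ implies $n>M^2k$. The last paragraph of the proof applies to $H'$ in place of $H$. Theorem 1 therefore holds with no condition on $d$ or on the singular values.

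**Bias bounded on average** The bias bound in (L) can be weakened to $\|\mathbb E[y\mid H]\|_2\le\rho\sqrt n$. By (5), the first term in (4) is then at most $(2\rho/c)\|v\|_1$. Theorem 1 follows with $2\rho/c$ in place of $\rho$.

### 3.2 Each hypothesis is needed

**Labels** If $y_i$ is the sign of the $i$-th score on the first principal component, then $r=1$ and $\mu=\infty$.

**Tails** Independence of the rows is not enough. Let $d=k=1$, and let the $h_i$ be independent Bernoulli variables with mean $1/n$. With probability $(1-1/n)^{n-1}\ge1/e$, exactly one row is nonzero. Then $\mu=\infty$ for every choice of labels, however large $n$ is.

**Spectrum** For unrestricted $d$, the threshold in (S) is optimal up to the value of $M$. Let $n\ge2$, $k=1$ and $h_i=a_i\varepsilon_i$. Here $\varepsilon_i$ is uniform on $\{\pm1\}^d$, $a_i$ equals $2$ with probability $1/n$ and $1$ otherwise, and all variables are independent. Then $\Sigma=(1+3/n)I$. Condition (R) holds with $K=4$, because $\mathbb E\exp(\langle\varepsilon_i,\theta\rangle^2/4)\le\sqrt2$ for $\|\theta\|_2\le1$.

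With probability at least $1/e$, exactly one index $j$ has $a_j=2$. Condition on this event and let $d\to\infty$ with $n$ fixed. Then $HH^\top/d\to\operatorname{diag}(a_i^2)$ in probability, so the top left singular vector tends to $\pm e_j$. Hence $r\to1$ and $\mu\to\infty$ for every choice of labels, although $\sigma_1(H)^2/\operatorname{tr}\Sigma\to4/(1+3/n)>1$.

### 3.3 The rate is optimal

Let $H'$ have rank $k$, and let the labels be independent fair signs. Taking $v=Py$ in (3) gives $r\ge\|Py\|_2/\sqrt n$. The variable $\|Py\|_2^2$ has mean $k$ and variance $2\sum_{i\ne j}P_{ij}^2\le2k$. By the Paley–Zygmund inequality, it is at least $k/2$ with probability at least $1/12$. On that event,

$$\mu(H')-1\ge2r\ge\sqrt{2k/n}.$$

The term $\rho$ is also needed. If $H$ is a column of ones and the labels are i.i.d. with mean $\rho$, then $r=|\frac1n\sum_iy_i|\to\rho$.

### 3.4 The accompanying loss bound

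Li et al. also state a bound on the regularized logistic loss $\mathcal L$ [1, Theorem 1]. It is separate from (1), and we neither use nor reprove it. For the minimizer $\tilde\beta$ on a coreset $\tilde H$ of $m=\tilde O(k\mu^2/\epsilon^2)$ rows, and the best rank $k$ approximation $H_k$, it reads

$$|\mathcal L(\tilde\beta;\tilde H)-\mathcal L(\tilde\beta;H)|\le2\sqrt n\,\sigma_{k+1}(H)\|\tilde\beta\|_2+\epsilon\,\mathcal L(\tilde\beta;H_k). \tag{6}$$

As printed, (6) needs a further hypothesis when $d$ is comparable to $n$. Fix $\epsilon<1$ and the regularization parameter, and take $H=[\mathbf 1,I_n]$ with balanced labels and $k=1$. Then $\sigma_2(H)=1$ and $H_1$ has identical rows, so $\mu=1$ and $\mathcal L(\,\cdot\,;H_1)\ge n\ln2$.

Consider any $m$ rows, with nonnegative weights of total $W\le n^{O(1)}$. Test the vector that equals $y_j\ln(1+W)$ in the identity coordinate of each selected row $j$ and is zero elsewhere. This shows that $\mathcal L(\tilde\beta;\tilde H)$, and hence $\|\tilde\beta\|_2^2$, is $O(m\ln^2n)$. Since $t\mapsto\ln(1+e^{-t})$ is 1-Lipschitz, $\mathcal L(\tilde\beta;H)\ge\mathcal L(\tilde\beta;H_1)-\sqrt n\|\tilde\beta\|_2$. So (6) would imply

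$$(1-\epsilon)\,n\ln2\le3\sqrt n\,\|\tilde\beta\|_2+\mathcal L(\tilde\beta;\tilde H),$$

which forces $m=\Omega(n/\ln^2n)$.

## 4 Conclusion

We derived the complexity bound of Li et al. from two facts. The label noise has length $O(\sqrt k)$ inside the space of principal component scores, and on that space the $\ell_1$ norm is comparable to $\sqrt n$ times the $\ell_2$ norm. Both have short elementary proofs, and together they give the optimal rate with no dependence on the condition number.

The argument also separates the roles of the assumptions. PCA supplies a small dimension and well-spread scores, while closeness of $\mu$ to one comes from the small label bias. Bounding $\mu$ for strongly informative labels, such as well-separated cell types, requires a different model.
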